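\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\vy}{{\bf y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sad}{\operatorname{sad}}

\title{Learning the Saddle Values of a H\"older Function\\ from Inexact Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leaving the noise level aside, the maximum of a H\"older function can be learned
from inexact point values with half the worst-case error of the function itself.
This note asks whether the same is true of the saddle values,
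such as the mountain pass level,
for nonadaptive datasites in a $d$-dimensional cube with the $\ell_\infty$-distance.
On the regular grid, which is optimal for the maximum, the factor $1/2$ is entirely lost.
For the mountain pass level of bivariate Lipschitz functions,
the edge midpoints of a grid are shown to be exactly optimal datasites.
For a fixed index $k$ and at fine resolution,
sampling along a $k$-dimensional skeleton restores the factor $1/2$
at a cost polynomial in $d$, an exponential saving over the regular grid.
At index $d/2$, no choice of datasites saves more than a factor of order $\sqrt{d}$.
Finally, for the Euclidean distance in the plane,
the square grid learns the mountain pass level better than
any fine nonsquare lattice of the same density, including the hexagonal one.
\end{abstract}

\section{Introduction}

Where should an unknown landscape be sampled in order to learn how high one must climb to cross it?
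If the goal were the height of the summit, the answer would be classical \cite{Suk,Nov}:
the datasites should cover the domain as well as possible.
To recall its extension to inexact data by Foucart \cite{F1},
let $\cX$ be a compact metric space, let $\alpha \in (0,1]$, and consider the model set
$$
\cH_\alpha := \{ f: \cX \to \bR \; : \;
|f(x)-f(z)| \le \dist(x,z)^\alpha \mbox{ for all } x,z \in \cX \}.
$$
A function $f \in \cH_\alpha$ is observed on a finite nonempty set $P \subseteq \cX$
of datasites, chosen in advance, through
\begin{equation}
\label{Data}
y_p = f(p) + e_p, \qquad |e_p| \le \eps, \qquad p \in P.
\end{equation}
For a real-valued quantity of interest $\Gamma$,
the global worst-case error of a map $\Delta: \bR^P \to \bR$ and its minimal value are
$$
{\rm gwce}(\Delta) := \sup \{ |\Gamma(f) - \Delta(\vy)| :
f \in \cH_\alpha, \; \vy \mbox{ as in \eqref{Data}} \},
\qquad
E(\Gamma,P) := \inf_\Delta \, {\rm gwce}(\Delta).
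$$
With $h := \max_{x} \dist(x,P)$, Theorems 3 and 4 of \cite{F1} show that
$f$ itself is recovered in the uniform norm with minimal error $\eps + h^\alpha$,
while $E(\max,P) = \eps + h^\alpha/2$.

From now on, unless stated otherwise, $\cX = [-1,1]^d$ and the distance comes from
the $\ell_\infty$-norm $\|\cdot\|$.
Among sets of $N^d$ datasites, both errors above are then minimized by the {\em regular grid},
made of the centers of the $N^d$ congruent subcubes of $\cX$, for which $h=1/N$.
The factor $1/2$ matters in high dimensions,
since it divides the number of datasites needed for a given accuracy by about $2^{d/\alpha}$.

The maximum is the last member of a familiar sequence of min--max values.
For $1 \le k \le d$, call {\em $k$-crossing} a continuous map $\gamma: [-1,1]^k \to \cX$
such that $\gamma_j(t) = t_j$ whenever $j \le k$ and $t_j = \pm 1$.
Identifying $\gamma$ with its image, define the {\em saddle value of index $k$} by
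$$
\sad_k[f] := \inf \big\{ \max_{x \in \gamma} f(x) : \gamma \mbox{ is a $k$-crossing} \big\}.
$$
Thus $\sad_1[f]$ is the mountain pass level \cite{AR} between two opposite facets.
The Poincar\'e--Miranda theorem \cite{Kul} states that a continuous map
$g:[-1,1]^k \to \bR^k$ with $\pm g_j(t) \ge 0$ for $t_j = \pm 1$ has a zero.
It implies that
\begin{equation}
\label{PM}
\mbox{for each $z \in \cX$, every $k$-crossing contains a point $x$ with }
x_1=z_1, \ldots, x_k = z_k.
\end{equation}
In particular, $\sad_d[f] = \max[f]$.
This note asks whether the factor $1/2$, and the optimality of the regular grid,
survive when $k<d$.

For prescribed datasites, optimal procedures are available in principle.
Saddle values are monotone, so the locally optimal procedure of \cite[Theorem 1]{F1} applies,
and \cite{F2} describes the form of globally optimal procedures
for functionals having both a sup--inf and an inf--sup representation.
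These results do not say where to sample.
In computational topology, critical values of sampled functions are controlled through
the stability of persistence diagrams \cite{CEH}, see \cite{CGOS,DW} and recently \cite{HL}.
For Lipschitz functions, this gives upper bounds proportional to the mesh size.
In motion planning, paths of least maximal cost are approximated from random samples in \cite{SH},
and staggered grids and other lattices are used for their covering properties in \cite{DSPH,PS}.
As far as we know, neither exact minimal errors nor optimal datasites
have been determined for saddle values.

The results are organized as follows.
Section \ref{SecFormula} gives a geometric formula for the minimal error of any min--max quantity.
It implies that, on the regular grid, every saddle value of index $k<d$
is exactly as hard to learn as the whole function.

Section \ref{SecPlane} treats the mountain pass level in the plane.
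For $\alpha=1$ and $M = 2N(N+1)$, Theorem \ref{ThmMid} shows that
$$
\min_{|P| \le M} E(\sad_1,P) = \eps + \frac{1}{2N},
$$
with the minimum achieved by the midpoints of the edges of an $N \times N$ array of squares.
The regular grid needs $4N^2$ points for the same error.
For the Euclidean distance, Theorem \ref{ThmEuc} shows that the square lattice
is the best among fine lattices, although the hexagonal one is the best for the maximum.

Section \ref{SecHigh} turns to arbitrary $d$ and $\alpha$.
Theorem \ref{ThmSkel} determines the exact error for datasites placed along a skeleton.
For the target error $\eps + r^\alpha/2$ with $r \le 1/(6d)$,
Theorem \ref{ThmCount} then yields the last two lines of the following table,
in which constants depending only on $\alpha$ are omitted.
\begin{center}
\begin{tabular}{l|l}
quantity of interest & $r^d \, \times$ least number of datasites \\ \hline
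maximum & $1$ \\
whole function & $2^{d/\alpha}$ \\
mountain pass level & between $d^{1/\alpha}$ and $d^{1+1/\alpha}$ \\
saddle value of index $d/2$ & between $2^{d/\alpha}/\sqrt{d}$ and $2^{d/\alpha}$
\end{tabular}
\end{center}
Theorem \ref{ThmSharp} shows that $d^{1+1/\alpha}$ is the correct order, up to a factor $\ln d$,
among sets having polynomially many points in each ball of radius $r$.

\section{The Minimal Global Worst-Case Error}
\label{SecFormula}

For the maximum, the worst data vector is $\vy = {\bf 0}$.
For a general min--max quantity, the proof below replaces it
by the values of distance functions.

\begin{thm}
\label{ThmFormula}
Let $\cA$ be a nonempty family of nonempty compact subsets of a compact metric space $\cX$
and let $\Gamma(f) = \inf_{A \in \cA} \max_{A} f$. Then
$$
E(\Gamma,P) = \eps + \frac{1}{2} \sup_{A \in \cA} \Gamma(U_A),
\qquad \mbox{where } \;
U_A(x) := \min_{p \in P} \big( \dist(p,A)^\alpha + \dist(x,p)^\alpha \big).
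$$
\end{thm}

\begin{proof}
Note that $\Gamma$ is monotone and commutes with the addition of constants.
For the lower bound, fix $A \in \cA$ and set $g = \dist(\cdot,A)^\alpha$, so that $\Gamma(g)=0$.
Since $\dist^\alpha$ is a metric, $g$ and $U_A$ belong to $\cH_\alpha$.
They agree on $P$, because $g(p) + \dist(x,p)^\alpha \ge g(x)$ with equality when $p=x$.
Hence $g - \eps$ and $U_A + \eps$ can both produce the data $(g(p))_{p \in P}$.
Their values under $\Gamma$ differ by $2\eps + \Gamma(U_A)$,
so any $\Delta$ errs by at least half this amount on one of them.

For the upper bound, let $f,g \in \cH_\alpha$ be any two functions that can produce the same data.
For $A \in \cA$, $x \in \cX$, and $p \in P$,
$$
f(x) \le g(p) + 2 \eps + \dist(x,p)^\alpha
\le \max_A g + 2\eps + \dist(p,A)^\alpha + \dist(x,p)^\alpha .
$$
Minimizing over $p$ and applying $\Gamma$ gives $\Gamma(f) \le \max_A g + 2 \eps + \Gamma(U_A)$.
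It follows that $\Gamma(f) - \Gamma(g) \le 2\eps + \sup_A \Gamma(U_A)$.
The values of $\Gamma$ compatible with a data vector therefore lie in an interval of this length,
and it suffices to return its midpoint.
\end{proof}

The function $U_A$ measures a trip with two legs, from $A$ to a datasite and from there to $x$.
For the maximum, $A=\cX$ and the first leg is free, which explains the factor $1/2$.
For saddle values, both legs count.
Below, a point of $\bR^d$ is split as $x = (x',x'') \in \bR^k \times \bR^{d-k}$.

\begin{cor}
\label{CorWall}
Let $1 \le k < d$. For the $\ell_\infty$-norm as well as for the Euclidean norm,
\begin{equation}
\label{Wall}
E(\sad_k,P) \ge \eps + \frac{1}{2} \min_{p \in P}
\big( \|p'-z'\|^\alpha + \|p''-z''\|^\alpha \big)
\qquad \mbox{for all } z \in \cX.
\end{equation}
For the $\ell_\infty$-norm and the regular grid of $N^d$ points,
$E(\sad_k,P) = \eps + N^{-\alpha}$.
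\end{cor}

\begin{proof}
Take $A = [-1,1]^k \times \{z''\}$, so that $\dist(p,A) = \|p''-z''\|$.
By \eqref{PM}, every $k$-crossing contains a point $x$ with $x'=z'$,
and then $\|x-p\| \ge \|p'-z'\|$ for all $p$.
Theorem \ref{ThmFormula} now gives \eqref{Wall}.
For the regular grid, the choice $z = (1,\ldots,1)$ gives the lower bound.
The upper bound holds because $U_A \le 2N^{-\alpha}$ on $A$, for every $k$-crossing $A$.
\end{proof}

\section{Optimal Datasites in the Plane}
\label{SecPlane}

In this section, $d=2$ and $k=1$.
The same procedure will serve for the $\ell_\infty$-norm and for the Euclidean norm.
Let $\phi: \bR^2 \to \cX$ be the folding map, which applies to each coordinate
the $4$-periodic function equal to $t$ on $[-1,1]$ and to $2-t$ on $[1,3]$.
It is $1$-Lipschitz for both norms.
Suppose that
\begin{equation}
\label{Rhombic}
L = p_0 + \bZ v + \bZ w, \qquad \|v\| = \|w\| = s, \qquad \phi(L) \subseteq P,
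\end{equation}
with $v,w$ linearly independent.
The segments $[p,p+v]$ and $[p,p+w]$, $p \in L$, are called links.
They cut the plane into closed parallelograms, called cells.
Give the link $[p,q]$ the weight $(y_{\phi(p)} + y_{\phi(q)})/2$ and set
$$
\Delta^{\rm mean}(\vy) := \min \big\{ t :
\mbox{the links of weight at most $t$ connect the lines $x_1=-1$ and $x_1=1$} \big\}.
$$
The minimum exists since the weights take finitely many values.

\begin{lem}
\label{LemMean}
Under \eqref{Rhombic}, for either norm, the estimation of $\sad_1$ obeys
${\rm gwce}(\Delta^{\rm mean}) \le \eps + (s/2)^\alpha$.
\end{lem}

\begin{proof}
Set $F = f \circ \phi$ and $\tau = \eps + (s/2)^\alpha$.
For $x$ on a link $[p,q]$, the concavity of $t \mapsto t^\alpha$ gives
\begin{equation}
\label{OnLink}
\Big| F(x) - \frac{y_{\phi(p)} + y_{\phi(q)}}{2} \Big|
\le \eps + \frac{\|x-p\|^\alpha + \|x-q\|^\alpha}{2} \le \tau .
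\end{equation}
A path connecting the lines $x_1 = \pm 1$ has a subpath doing so within the strip $|x_1| \le 1$,
and $\phi$ maps this subpath to a $1$-crossing.
Therefore $\sad_1[f] \le \Delta^{\rm mean}(\vy) + \tau$.

Conversely, let $\gamma$ be a $1$-crossing and let $t = \max_\gamma f$.
Successive reflections in the lines $x_1 = \pm 1, \pm 3, \ldots$ extend $\gamma$
to a compact connected set $C$ on which $F \le t$
and whose projection on the first axis contains $[-1-2s,1+2s]$.
Call a link low if its weight is at most $t+\tau$.
By \eqref{OnLink}, every link meeting $C$ is low.

For a cell $Q$ meeting $C$, let $S_Q$ be the union of its low sides.
Since $Q$ has diameter at most $2s$, the set $C$ meets its boundary, so $S_Q$ is nonempty.
The key point is that $S_Q$ is connected.
Indeed, the two pairs of opposite sides of $Q$ have the same total weight,
namely half the sum of the four vertex values.
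So if two opposite sides are low, then one of the other two sides is low as well.

If two distinct cells $Q$ and $\widetilde{Q}$ share a point of $C$,
this point lies in $S_Q \cap S_{\widetilde{Q}}$.
As the connected set $C$ is covered by the finitely many closed sets $Q \cap C$,
the union of the $S_Q$ is connected.
It contains a point with $x_1 \le -1$ and a point with $x_1 \ge 1$,
hence $\Delta^{\rm mean}(\vy) \le t + \tau$.
Taking the infimum over $\gamma$ completes the proof.
\end{proof}

\subsection{The case of the $\ell_\infty$-norm}

Partition $[-1,1]^2$ into $N^2$ congruent squares.
The midpoints of their edges form the set
$$
P_N := \Big\{ \Big(-1 + \frac{i}{N}, -1 + \frac{j}{N} \Big) :
i,j \in \{0,\ldots,2N\}, \; i+j \mbox{ odd} \Big\},
\qquad |P_N| = 2N(N+1).
$$

\begin{thm}
\label{ThmMid}
For the $\ell_\infty$-norm and any $\alpha \in (0,1]$,
$$
E(\sad_1,P_N) = {\rm gwce}(\Delta^{\rm mean}) = \eps + (2N)^{-\alpha}.
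$$
Furthermore, if $\alpha=1$, then no set of at most $2N(N+1)$ datasites gives a smaller error.
\end{thm}

\begin{proof}
Letting $i,j$ range over $\bZ$ in the definition of $P_N$ produces a set $L$
satisfying \eqref{Rhombic} with $v = (1,1)/N$, $w = (1,-1)/N$, and $s=1/N$,
because folding preserves the parities of $i$ and $j$.
Lemma \ref{LemMean} gives the upper bound.
The matching lower bound is \eqref{Wall} with $z_1=z_2=-1+1/(2N)$.

Now let $\alpha=1$ and $|P| \le 2N(N+1)$.
There are $2N(N+1)+1$ points $(-1+i/N,-1+j/N)$ in $\cX$ with $i+j$ even,
and the open $\ell_1$-balls of radius $1/N$ around them are disjoint.
One of these balls contains no datasite.
Applying \eqref{Wall} at its center gives $E(\sad_1,P) \ge \eps + 1/(2N)$.
\end{proof}

The optimal procedure has three features worth noting:
\begin{itemize}
\item it needs no correction term and depends neither on $\eps$ nor on $\alpha$;
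\item after folding, it is a bottleneck path computation on a graph with $4N^2$ edges;
\item for $N=1$, it reduces to
$\frac{1}{2} \max\{ y_{\rm left}, y_{\rm right} \}
+ \frac{1}{2} \min\{ y_{\rm top}, y_{\rm bottom} \}$.
\end{itemize}

\subsection{The case of the Euclidean norm}

Since the hexagonal lattice gives the thinnest covering of the plane by discs \cite{Ker},
it is asymptotically optimal for the maximum and for the whole function.
The ranking changes for the mountain pass level.
For a planar lattice, let $\lambda_1$ be the length of a shortest nonzero vector
and let $\lambda_2$ be the length of a shortest vector independent of it.

\begin{thm}
\label{ThmEuc}
For the Euclidean norm and any $\alpha \in (0,1]$,
the regular grid of $M=N^2$ points, whose cells have area $4/M$, satisfies
$$
E(\sad_1,P) = {\rm gwce}(\Delta^{\rm mean}) = \eps + M^{-\alpha/2}.
$$
If instead $P$ lies in a translate $L$ of any lattice
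with determinant $4/M$ and $\lambda_2 \le 2^{-2-1/\alpha}$, then
$$
E(\sad_1,P) \ge \eps + \frac{(\lambda_1/2)^\alpha + (\lambda_2/2)^\alpha}{2}
\ge \eps + M^{-\alpha/2},
$$
and the last inequality is strict unless the lattice is square.
\end{thm}

\begin{proof}
The first assertion follows from Lemma \ref{LemMean} with $s=2/N$
and from \eqref{Wall} with $z=(1,1)$.
The last inequality and its equality case follow from the arithmetic--geometric mean inequality
and from $\lambda_1 \lambda_2 \ge 4/M$, which is an equality only for rectangular lattices.
The remaining inequality is obtained by constructing two crossing curves that stay away from $L$.

Let $v$ be a shortest lattice vector and split $L$ into rows $p + \bZ v$.
Points in different rows are at least $\lambda_2$ apart,
while the lines carrying consecutive rows are at most $\lambda_2$ apart.
Choose a row whose line is within $\lambda_2/2$ of the origin.
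Consecutive closed discs of radius $\lambda_2/2$ around its points intersect.
The boundary of their union on one side is thus a continuous graph over $\bR v$,
at distance at least $\lambda_2/2$ from all of $L$.
Next, the open discs of radius $\lambda_1/2$ around the points of $L$ are disjoint.
Replacing each chord that they cut on the line $v^\perp$ by its minor arc gives
a continuous graph over $v^\perp$, at distance at least $\lambda_1/2$ from $L$.
Both graphs stay within $\lambda_2$ of their base lines.

In some order, the base lines have directions
$a = (\cos \theta, \sin \theta)$ and $b = (-\sin \theta, \cos \theta)$ with $|\theta| \le \pi/4$.
Let $A$ be the part of the graph over $[-a/2,a/2]$,
extended horizontally from its ends to the left and right sides of $\cX$.
Let $B$ be the part of the graph over $[-b/2,b/2]$,
extended vertically to the bottom and top sides.
Each extension is at distance at least $1/2 - 2\lambda_2 \ge 1/4$ from the other curve.
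To see this, let $e_1,e_2$ be the coordinate vectors. For $t,t' \ge 0$,
$$
\big\langle \tfrac{a}{2} + t e_1, a \big\rangle \ge \tfrac{1}{2},
\qquad
\big\| \tfrac{a}{2} + te_1 \pm \big( \tfrac{b}{2} + t' e_2 \big) \big\|
\ge \tfrac{1}{2} \|a \pm b\| \ge \tfrac{1}{2},
$$
since $(a \pm b)_1 \ge 0$ and $\pm (a \pm b)_2 \ge 0$.
So the half-line $a/2 + \bR_+ e_1$ is at distance at least $1/2$ from $[-b/2,b/2]$
and from the half-lines $\pm(b/2 + \bR_+ e_2)$.
The other three half-lines are handled by quarter turns,
and the pieces of $A$ and $B$ are within $\lambda_2$ of the corresponding segments and half-lines.

Let $p \in P$. If a point of $A$ or of $B$ nearest to $p$ lies on an extension, then
$$
\dist(p,A)^\alpha + \dist(p,B)^\alpha \ge \big( \dist(p,A) + \dist(p,B) \big)^\alpha
\ge 4^{-\alpha} \ge 2 (\lambda_2/2)^\alpha .
$$
Otherwise, the left-hand side is at least $(\lambda_1/2)^\alpha + (\lambda_2/2)^\alpha$ by construction.
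Thus $U_A \ge (\lambda_1/2)^\alpha + (\lambda_2/2)^\alpha$ on $B$.
Since $B$ joins the bottom side to the top side, every $1$-crossing meets it,
and Theorem \ref{ThmFormula} concludes the proof.
\end{proof}

Whether the square grid is also asymptotically optimal among nonlattice sets is not settled here,
and neither is the optimality of $P_N$ for $\alpha<1$.

\section{Estimations of the Minimal Number of Datasites}
\label{SecHigh}

This section returns to the $\ell_\infty$-norm in arbitrary dimension.
The idea is to make the second leg in $U_A$ nearly free,
by sampling densely a thin set into which every $k$-crossing can be pushed.

\subsection{The case of a general index}

Let $G_N := \{-1 + 2i/N : i = 0,\ldots,N\}$.
The word face refers to the closed faces, of any dimension, of the $N^d$ congruent subcubes of $\cX$.
The union of the $k$-dimensional faces is the skeleton $S_k$.
It consists of the points with at least $d-k$ coordinates in $G_N$.
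For an odd integer $n \ge 1$, consider the datasites
\begin{equation}
\label{Skel}
P_{k,N,n} := S_k \cap (G_{nN})^d,
\qquad |P_{k,N,n}| \le \binom{d}{k} n^k (N+1)^d .
\end{equation}
For $x \in S_k$, let $\pi(x)$ be obtained by rounding each coordinate
to a nearest element of $G_{nN}$.
Then $\|x - \pi(x)\| \le 1/(nN)$.
Since $G_N \subseteq G_{nN}$, the point $\pi(x)$ lies in every face containing $x$,
and in particular it is a datasite. Set
$$
T(\vy) := \min \big\{ \max_{x \in \gamma} y_{\pi(x)} :
\gamma \mbox{ is a $k$-crossing contained in } S_k \big\}.
$$
As for the maximum in \cite{F1}, this natural estimate becomes optimal after a constant correction.

\begin{thm}
\label{ThmSkel}
For $1 \le k<d$ and $n$ odd,
$$
E(\sad_k,P_{k,N,n}) = \eps + \frac{1 + n^{-\alpha}}{2 N^\alpha},
\qquad \mbox{achieved by} \quad
\Delta^{\rm skel}(\vy) = T(\vy) - \frac{1 - n^{-\alpha}}{2N^\alpha}.
$$
\end{thm}

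\begin{proof}
For the lower bound, apply \eqref{Wall} with all coordinates of $z$ equal to $-1+1/N$.
This number is at distance $1/N$ from $G_N$ and, $n$ being odd, at distance $1/(nN)$ from $G_{nN}$.
Every datasite has a coordinate in $G_N$,
so one of the two norms in \eqref{Wall} is at least $1/N$ and the other is at least $1/(nN)$.

For the upper bound, it suffices to show that
\begin{equation}
\label{TwoSided}
- \eps - N^{-\alpha} \le \sad_k[f] - T(\vy) \le \eps + (nN)^{-\alpha}.
\end{equation}
The right inequality follows from $f(x) \le y_{\pi(x)} + \eps + (nN)^{-\alpha}$ on $S_k$.
For the left one, fix a $k$-crossing $\gamma$ and $\delta \in (0,1/N)$.
Interpolation on a fine triangulation of $[-1,1]^k$ gives
a piecewise linear $k$-crossing $\gamma^\circ$ within $\delta$ of $\gamma$.
Let $\psi:[-1,1] \to [-1,1]$ be the continuous function that equals $g$
within distance $1/N - \delta$ of each $g \in G_N$ and is affine on the remaining intervals.
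Let $\Psi$ apply $\psi$ to each coordinate,
and let $Q(x)$ be the smallest face containing $\Psi(x)$.
For each $j$, either $\psi(x_j)$ is an element of $G_N$ within $1/N$ of $x_j$,
or $x_j$ is within $\delta$ of the midpoint of the grid interval containing $\psi(x_j)$.
Therefore
\begin{equation}
\label{Carrier}
\|q - x\| \le 1/N + \delta \qquad \mbox{for all } q \in Q(x).
\end{equation}

The $k$-crossing $\Psi \circ \gamma^\circ$ is now pushed into $S_k$
by the projections of Federer and Fleming \cite{FF}.
Suppose that the current image lies in $S_j$ for some $j>k$
and has finite $k$-dimensional Hausdorff measure, as is the case initially with $j=d$.
It then misses a relative interior point of each $j$-dimensional face.
Project radially from these points onto the boundaries of the faces.
The projections fix $S_{j-1}$ and are Lipschitz on the compact part of the image in each face.
So the new map is continuous, and its image lies in $S_{j-1}$
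and has finite $k$-dimensional measure.
A point never leaves a face containing it, so the boundary conditions are preserved.

The outcome is a $k$-crossing $\widetilde{\gamma}$ in $S_k$
with $\widetilde{\gamma}(t) \in Q(\gamma^\circ(t))$ for all $t$.
The datasite $\pi(\widetilde{\gamma}(t))$ lies in the same face,
hence within $1/N + 2\delta$ of $\gamma(t)$ by \eqref{Carrier}.
Thus $T(\vy) \le \max_\gamma f + \eps + (1/N + 2\delta)^\alpha$.
Letting $\delta \to 0$ and taking the infimum over $\gamma$ proves \eqref{TwoSided}.
\end{proof}

Let $M_k(r)$ be the least size of a set $P$ with $E(\sad_k,P) < \eps + r^\alpha/2$.
For comparison, the maximum requires $(\lfloor 1/r \rfloor + 1)^d$ datasites for this accuracy.
The whole function requires $(\lfloor 2^{1/\alpha}/r \rfloor + 1)^d$,
and so does $\sad_k$, $k<d$, if the regular grid is used.
Binomial coefficients with real entries are defined through the gamma function.

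\begin{thm}
\label{ThmCount}
For $1 \le k \le d/2$ and $0< r \le 1/(6d)$,
$$
\binom{d/\alpha}{k/\alpha} \le r^d M_k(r)
\le 2^{k+1} \binom{d}{k} \Big( \frac{ed}{k} \Big)^{k/\alpha}.
$$
\end{thm}

\begin{proof}
If $E(\sad_k,P) < \eps + r^\alpha/2$, then \eqref{Wall} shows that the sets
$\{ z \in \bR^d: \|p'-z'\|^\alpha + \|p''-z''\|^\alpha < r^\alpha \}$, $p \in P$, cover $\cX$.
Each has volume
$$
(2r)^d \int_0^1 \frac{k}{\alpha} \, t^{k/\alpha-1} (1-t)^{(d-k)/\alpha} \, dt
= (2r)^d \binom{d/\alpha}{k/\alpha}^{-1},
$$
which gives the lower bound.

For the upper bound, let $n$ be the least odd integer with $n \ge (d/k)^{1/\alpha}$.
Since $d/k \ge 2$, one has $n \le 2 (d/k)^{1/\alpha}$.
Set $\theta = (1+k/d)^{1/\alpha}$ and $N = \lfloor \theta/r \rfloor + 1$.
Then $(1+n^{-\alpha}) N^{-\alpha} < r^\alpha$,
so $P_{k,N,n}$ has the required accuracy by Theorem \ref{ThmSkel}.
It remains to insert
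$(N+1)^d \le (\theta/r)^d (1+2r)^d \le 2 e^{k/\alpha} r^{-d}$ into \eqref{Skel}.
\end{proof}

At fixed $\alpha$, the upper bound is polynomial in $d$ for fixed $k$
and subexponential for $k=o(d)$.
In these cases, the gain $2^{d/\alpha}$ enjoyed by the maximum is recovered
up to lower-order factors.
For $k=d/2$, Stirling's formula shows that the lower bound
is of order $2^{d/\alpha} \sqrt{\alpha/d}$,
so the exponential gain disappears whatever the datasites.

\subsection{The case of the mountain pass level}

For $k=1$, the two bounds of Theorem \ref{ThmCount} are of orders $d^{1/\alpha}$ and $d^{1+1/\alpha}$.
The extra factor $d$ arises because $S_1$ has separate edges for each coordinate direction.
The last result shows that sharing datasites between directions saves little
unless they are heavily clustered.

\begin{thm}
\label{ThmSharp}
Let $d \ge 2$ and $0 < r \le 1/(6d)$.
Suppose that $E(\sad_1,P) < \eps + r^\alpha/2$ and that every closed ball of radius $r$
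centered at a datasite contains at most $K$ datasites.
Then, for a constant $c_\alpha>0$ depending only on $\alpha$,
$$
r^d \, |P| \ge c_\alpha \frac{d^{1+1/\alpha}}{\ln(dK)}.
$$
\end{thm}

\begin{proof}
Set $\kappa = r^d |P|$ and $\delta = 1/32$.
Since $\kappa \ge 1$ by Theorem \ref{ThmCount},
one may assume that $d$ is large in terms of $\alpha$, and also that $\kappa \le d^{1+1/\alpha}$.
Rescale the cube to $[-R,R]^d$, where $R = 1/r \ge 6d$.
By Theorem \ref{ThmFormula}, the assumption on the error then implies that
\begin{equation}
\label{Shadow}
\mbox{for every $1$-crossing $A$, there is a $1$-crossing on which $U_A < 1$.}
\end{equation}

\smallskip\noindent
{\em Step 1: choice of a center.}
Let $e_1,\ldots,e_d$ be the coordinate vectors. For $z \in [-R+3,R-3]^d$, write
$$
I_i = z + [-3,3] \, e_i,
\qquad b_p = (1-\|p-z\|)_+^{1/\alpha},
\qquad D = 2 \ln (8 d^{1+1/\alpha} K).
$$
For a suitable constant $C_\alpha$, the point $z$ can be chosen so that:
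\begin{itemize}
\item[(a)] $\dist(p,I_i) > 1-\delta$ for all $p \in P$ and all $i$;
\item[(b)] $\sum_{p \in P} b_p \le C_\alpha \, \kappa \, d^{-1/\alpha}$;
\item[(c)] $\|p-q\|_1 \le D$ whenever $p,q \in P$ and
$\|p-z\|$, $\|q-z\|$, $\|p-q\|$ are all at most $1$.
\end{itemize}
Indeed, take $z$ uniformly at random.
Its density is at most $2(2R)^{-d}$, because $(1-3/R)^d \ge 1/2$.
By a union bound, (a) fails with probability at most $8 \kappa d (1-\delta)^{d-1}$,
which is below $1/4$ for large $d$. Next,
$$
\mathbb{E} \sum_{p \in P} b_p \le 2 \kappa d \int_0^1 (1-t)^{1/\alpha} t^{d-1} \, dt
= 2 \kappa \binom{d+1/\alpha}{d}^{-1} \le \frac{C_\alpha}{4} \, \kappa \, d^{-1/\alpha},
$$
so (b) fails with probability at most $1/4$ by Markov's inequality.
Finally, there are at most $K|P|$ pairs with $\|p-q\| \le 1$.
For such a pair, the points within distance $1$ of both $p$ and $q$ form a set of volume
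$\prod_j (2 - |p_j-q_j|) \le 2^d e^{-\|p-q\|_1/2}$.
So (c) fails with probability at most $2 \kappa K e^{-D/2} \le 1/4$.

Fix $z$ satisfying (a)--(c).
Let $B_p$ be the open ball of radius $b_p$ around $p$, and note that $b_p < \delta$ by (a).

\smallskip\noindent
{\em Step 2: for each $i$, the union of the $B_p$ contains a path $\sigma_i$
whose endpoints differ by $1$ in the $i$th coordinate.}
Let $A$ be the $1$-crossing that runs parallel to $e_1$ from the facet $x_1=-R$ to $z - 3e_i$,
follows $I_i$, and then runs parallel to $e_1$ to the facet $x_1=R$.
Let $\gamma$ be given by \eqref{Shadow}.
For each $x \in \gamma$, there are $p \in P$ and $a \in A$ with
\begin{equation}
\label{Trip}
\|x-p\|^\alpha + \|p-a\|^\alpha < 1,
\qquad \mbox{and hence} \quad \|x-p\| + \|p-a\| < 1.
\end{equation}
In particular, $\gamma$ stays within distance $1$ of $A$,
so it starts with $x_i < z_i-2$ and ends with $x_i > z_i+2$.
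It therefore has a subpath $\sigma_i$ that lies in the slab $|x_i - z_i| \le 1/2$
and joins its two boundary hyperplanes.

For $x \in \sigma_i$, the point $a$ in \eqref{Trip} satisfies $|a_i - z_i| < 3/2$, so $a \in I_i$.
Then (a) and \eqref{Trip} give $\|x-p\| < \delta$, whence $|p_i - z_i| < 1/2+\delta$.
Consequently,
$$
\|p-a\| \ge \dist(p,I_i) = \max_{j \ne i} |p_j - z_j| > 1-\delta > |p_i - z_i|.
$$
This shows that $\|p-z\| \le \|p-a\| < 1$.
Now \eqref{Trip} yields $\|x-p\|^\alpha < 1 - \|p-z\|^\alpha \le 1 - \|p-z\|$,
that is, $x \in B_p$.

\smallskip\noindent
{\em Step 3: the paths cannot overlap much.}
Let $W$ be a maximal subset of $\sigma_1 \cup \cdots \cup \sigma_d$
with mutual distances larger than $4\delta = 1/8$.
For $w \in W$, the function $\|\cdot - w\|$ takes every value of $[0,\delta]$
on a path $\sigma_i$ through $w$, and it varies by at most $2b_p$ on $B_p$.
So the balls $B_p$ meeting the closed ball of radius $\delta$ around $w$
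have radii summing to at least $\delta/2$.
As $b_p<\delta$, no $B_p$ is counted for two points of $W$. By (b),
\begin{equation}
\label{SizeW}
|W| \le 64 \, C_\alpha \, \kappa \, d^{-1/\alpha}.
\end{equation}

For each $w \in W$, choose $p(w) \in P$ with $w \in B_{p(w)}$.
Then $\|p(w)-w\| < \delta$ and $\|p(w)-z\|<1$.
Join two points of $W$ when their distance is at most $1/4$,
and let $\mathcal{F}$ consist of a spanning tree of each component of this graph.
The closed balls of radius $1/8$ around the points of $W$ cover the connected set $\sigma_i$.
Its endpoints are therefore within $1/8$ of two vertices of the same tree, and so
$$
\sum_{\{w,\widetilde{w}\} \in \mathcal{F}} |p(w)_i - p(\widetilde{w})_i|
\ge 1 - \frac{1}{4} - 2\delta \ge \frac{1}{2}
\qquad \mbox{for each } i.
$$
Every edge of $\mathcal{F}$ satisfies $\|p(w)-p(\widetilde{w})\| \le 1/4 + 2\delta \le 1$,
so (c) applies to it. Summing over $i$ gives
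$$
\frac{d}{2} \le \sum_{\{w,\widetilde{w}\} \in \mathcal{F}} \|p(w) - p(\widetilde{w})\|_1
\le D \, |W|.
$$
Together with \eqref{SizeW}, this yields $\kappa \ge d^{1+1/\alpha}/(128 \, C_\alpha D)$,
which is the announced bound.
\end{proof}

The sets $P_{1,N,n}$ used in Theorem \ref{ThmCount} are not clustered.
For $d$ large, they satisfy $r<2/N$,
so a ball of radius $r$ around a datasite meets at most $2d$ lines of $S_1$
and contains at most $2n$ datasites on each.
Thus $K \le 8 d^{1+1/\alpha}$.
These sets therefore have the least possible size, up to a factor of order $\ln d$,
among all sets for which $K$ is bounded by a fixed power of $d$.
Without a restriction on $K$, their optimality is proved here only up to a factor of order $d$.
By contrast, the regular grid is too large by a factor of order at least
$2^{d/\alpha}/d^{1+1/\alpha}$.

\end{document}
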